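\documentclass[a4paper]{article}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Invariant density estimation for discretely observed diffusions: a short proof of the synchronous and asynchronous rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amorino and Gloter bounded the pointwise quadratic risk of a kernel estimator of the invariant density of a $d$-dimensional diffusion, $d\ge2$, over anisotropic H\"older classes, under synchronous and asynchronous sampling. We give a short proof of all their rates. Modulo $\Z^d$, the diffusion is dominated by a stationary Brownian motion on the torus, whose coordinates are independent. This gives one covariance inequality, valid at every lag and for every sampling scheme, and the variance bound follows by integrating it. The bias due to asynchronicity is controlled by freezing the diffusion coefficient at a single point. In the asynchronous case the argument also covers a range of sampling steps that was left open, removes a logarithmic loss, and does not need $\mathcal C^3$ coefficients.

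\medskip
\noindent Non-parametric estimation, invariant density, ergodic diffusion, anisotropic smoothness, asynchronous sampling, Gaussian bounds.
\end{abstract}

\section{Introduction}

This paper concerns the estimation of the invariant density $\pi$ of the stationary $d$-dimensional diffusion
\begin{equation}\label{eq:model}
X_t=X_0+\int_0^t b(X_s)\,ds+\int_0^t a(X_s)\,dW_s ,
\end{equation}
where $d\ge 2$ and $W$ is a Brownian motion in $\R^d$. Each component of $X$ is recorded at finitely many instants of $[0,T_n]$, with gaps at most $\Delta_n$. The sampling is synchronous when all the components share the same instants, and asynchronous otherwise. The density has H\"older smoothness $\beta_1\le\dots\le\beta_d$ along the coordinate axes.

For a continuously observed reversible diffusion, rates for kernel estimators were found by Dalalyan and Rei{\ss} \cite{DR} and, under anisotropic smoothness, by Strauch \cite{Str}. Amorino and Gloter \cite{AGcont} identified the minimax rate for the model \eqref{eq:model}. For $d\ge3$ it is governed by the harmonic mean $\bar\beta_3$ of $\beta_3,\dots,\beta_d$, and not by the harmonic mean $\bar\beta$ of all the exponents. In \cite{AG} they turned to discrete observations. Their main result for a uniform grid and $d\ge3$ is
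\[
\sup_{(a,b)\in\Sigma}\E\big[|\hat\pi_{h,n}(x)-\pi(x)|^2\big]\lesssim
\begin{cases}
(\log T_n/T_n)^{\frac{2\bar\beta_3}{2\bar\beta_3+d-2}} & \text{if }\Delta_n\lesssim\Delta_n^*\text{ and }\beta_2<\beta_3,\\[2pt]
(1/T_n)^{\frac{2\bar\beta_3}{2\bar\beta_3+d-2}} & \text{if }\Delta_n\lesssim\Delta_n^*\text{ and }\beta_2=\beta_3,\\[2pt]
(1/n)^{\frac{2\bar\beta}{2\bar\beta+d}} & \text{if }\Delta_n>\Delta_n^*,
\end{cases}
\]
where $\Sigma$ is a class of coefficients and $\Delta_n^*$ is an explicit threshold (Theorems 1 and 2 of \cite{AG}). Theorem 3 of \cite{AG} treats $d=2$, and Theorems 4 and 5 treat asynchronous data. Later work includes the one-dimensional case \cite{AGmall} and noisy observations \cite{MS}.

The proof in \cite{AG} rests on four separate variance estimates. In each of them the lags are divided into three or four ranges, every range has its own covariance bound, and the cut-offs are then tuned. The synchronous estimate for $d\ge3$ builds on \cite{AGcont} and distinguishes three configurations of the exponents, a partition that reappears in \cite{MS}. The asynchronous estimates follow the order of $2d$ observation times through two permutations. A general variance bound for continuously observed Markov processes is given in \cite{DST}, but it depends on the support of the kernel only through its volume and so does not produce $\bar\beta_3$. We know of no other proof of the asynchronous results.

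We derive all five theorems from a single risk bound, \eqref{eq:risk} below. Its variance part comes from the following observation. Once $X$ is reduced modulo $\Z^d$, its law at any $m$ instants is at most $c^m$ times the corresponding law of a stationary Brownian motion on the torus. The coordinates of that Brownian motion are independent, so it no longer matters how the observation times of different components are interlaced. If $Z_t$ is the kernel evaluated at the most recent observations at time $t$, and $\varphi_l(t)$ is the most recent observation time of the $l$-th component, we obtain for all $s\le t$
\begin{equation}\label{eq:cov}
|\Cov(Z_s,Z_t)|\le c\prod_{l=1}^d\frac{1}{h_l\vee\sqrt{1\wedge(\varphi_l(t)-\varphi_l(s))}} .
\end{equation}
Integrating this inequality, with mixing for the tail, replaces the four variance estimates. The special role of $\beta_1$ and $\beta_2$, and the presence or absence of the logarithm, come from two elementary integrals.

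For the bias we show that the density of the asynchronous observation vector is uniformly close to $\pi$. As in \cite{AG}, we replace transition densities by Gaussian ones, one at a time. However, we freeze all of them at the same point, so that what remains is a symmetric average of $\pi$. The approximation we need follows from It\^o's formula, in place of the Euler scheme estimate of \cite{GL}.

The upper bounds use two external results: the classical Gaussian bounds on the transition density, and Harris' ergodic theorem. No result of \cite{AG} or \cite{AGcont} is used. Several ideas are nevertheless borrowed. Combining a heat kernel bound with mixing is the method of \cite{DR,DST,AGcont,AG}. The factorization of a Gaussian bound over the coordinates is used in Lemma 2 of \cite{AG}, for one kernel per coordinate, and a product integrand like the one in \eqref{eq:cov} appears in \cite{DG} for continuous observations and a common bandwidth. What we add is a domination valid at all times, which lets the whole covariance factorize.

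One point of the original statement needs care. Theorem 5 of \cite{AG} implicitly assumes that $n\Delta_n/T_n$ is bounded, and it is false otherwise. We keep this ratio in the bound and give a counterexample in Section \ref{s:async}.

Section \ref{s:model} sets out the assumptions and Section \ref{s:cont} recalls the continuous-time rates. The results are stated in Section \ref{s:sync} for synchronous data and in Section \ref{s:async} for asynchronous data. They are proved in Sections \ref{s:proofsync} and \ref{s:proofasync}. The appendix proves three lemmas of a classical nature.

\section{Model assumptions}\label{s:model}

We keep the hypotheses of \cite{AG}. In \eqref{eq:model}, $b$ takes values in $\R^d$, $a$ takes values in the $d\times d$ matrices, and $X_0$ is independent of $W$. We write $\tilde a=aa^T$, and $|\cdot|$ for the Euclidean or operator norm.

\medskip
\noindent\textbf{A1}: \textit{The coefficients are $\mathcal C^1$, with $|a|\le a_0$, $|b|\le b_0$, $|\partial_ia|\le a_1$ and $|\partial_ib|\le b_1$ for every $i$, and $\tilde a\ge a_{\min}^2I_d$ with $a_{\min}>0$.}

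\medskip
\noindent\textbf{A2}: \textit{For some $\tilde C,\tilde\rho>0$, we have $\langle y,b(y)\rangle\le-\tilde C|y|$ whenever $|y|\ge\tilde\rho$.}

\medskip
Let $P_t$ be the semigroup of $X$ and $L=\frac12\tr(\tilde a\nabla^2)+\langle b,\nabla\rangle$ its generator. Under A1 there is a transition density $p_t(u,v)$, continuous in $(u,v)$, such that
\begin{equation}\label{eq:gauss}
c^{-1}t^{-d/2}e^{-c|v-u|^2/t}\le p_t(u,v)\le c\,\gamma_t(v-u),\qquad 0<t\le1 .
\end{equation}
Here $\gamma_t$ is the density of $\mathcal N(0,\lambda tI_d)$, and $c,\lambda$ depend only on $d$ and the constants in A1. These bounds go back to \cite{Fri,Aro}; see Theorem 1.2(i) of \cite{MPZ}, which takes this form when the drift is bounded. Increasing $\lambda$ only changes $c$, so we assume $\lambda\ge2a_0^2$.

The next lemma is standard (see e.g.\ \cite{Ver}). We prove it in the appendix because we need uniform constants.

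\begin{lemma}\label{l:mix}
Under A1--A2, $X$ has a unique invariant law $\mu$. Suppose $X_0\sim\mu$. If $s,u\ge0$, $U$ is a bounded function of $(X_r)_{r\le s}$ and $U'$ is a bounded function of $(X_r)_{r\ge s+u}$, then
\[
|\Cov(U,U')|\le c\,e^{-\rho u}\|U\|_\infty\|U'\|_\infty ,
\]
where $c,\rho>0$ depend only on $d$ and the constants in A1--A2.
\end{lemma}

As in \cite{AG}, the process is stationary throughout, and $\pi$ denotes the density of $\mu$.

\begin{definition}
Let $\beta,\mathcal L\in(0,\infty)^d$, and let $k_i$ be the largest integer strictly below $\beta_i$. The class $\mathcal H_d(\beta,\mathcal L)$ consists of the functions $g:\R^d\to\R$ such that, for every $i$ and every $t\in\R$,
\[
\max_{0\le k\le k_i}\|\partial_i^kg\|_\infty\le\mathcal L_i,\qquad
\|\partial_i^{k_i}g(\cdot+te_i)-\partial_i^{k_i}g\|_\infty\le\mathcal L_i|t|^{\beta_i-k_i},
\]
where $(e_i)$ is the canonical basis.
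\end{definition}

\begin{definition}
Fix $0<\beta_1\le\dots\le\beta_d$, $\mathcal L$, and the constants in A1--A2. The class $\Sigma$ consists of the pairs $(a,b)$ that satisfy A1--A2 with these constants and whose invariant density lies in $\mathcal H_d(\beta,\mathcal L)$.
\end{definition}

In particular $\pi$ is bounded and continuous. From now on $(a,b)\in\Sigma$. The letter $c$ denotes constants that depend only on $d$, on the parameters of $\Sigma$, on the kernel $K$ introduced below, and on the constant implicit in any hypothesis written with $\lesssim$. They do not depend on the point $x$ or on the sampling scheme.

\section{Continuous observations}\label{s:cont}

Let $K$ be a bounded function supported in $[-1,1]$, with $\int K=1$ and $\int v^kK(v)\,dv=0$ for $1\le k\le M$, where $M\ge\beta_d$. For $h\in(0,1]^d$ put
\[
K_{h_l}=h_l^{-1}K(\cdot/h_l),\qquad \K_h(y)=\prod_{l=1}^dK_{h_l}(y_l).
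\]
All the bandwidths used in the theorems of \cite{AG} belong to the family
\[
h(\eps)=(\eps^{1/\beta_1},\dots,\eps^{1/\beta_d}),\qquad 0<\eps\le1 .
\]
For $h=h(\eps)$ we have $h_1\le\dots\le h_d$, $h_1\cdots h_d=\eps^\nu$ and $h_3\cdots h_d=\eps^{\nu_3}$, where
\[
\nu=\sum_{l=1}^d\frac1{\beta_l}=\frac d{\bar\beta},\qquad \nu_3=\sum_{l=3}^d\frac1{\beta_l}.
\]
Thus $\nu_3=(d-2)/\bar\beta_3$ if $d\ge3$, and $\nu_3=0$ if $d=2$. Empty products equal $1$. To keep track of logarithms, we set $\chi=0$ if $d\ge3$ and $\beta_2=\beta_3$, and $\chi=1$ in all other cases. We assume $T_n\ge3$ and define
\[
\eps_*=\Big(\frac{\log^\chi T_n}{T_n}\Big)^{\frac1{2+\nu_3}},\qquad h^*=h(\eps_*).
\]
When the whole path on $[0,T_n]$ is observed, the minimax rate found in \cite{AGcont} is
\[
\eps_*^2=\Big(\frac{\log^\chi T_n}{T_n}\Big)^{\frac{2\bar\beta_3}{2\bar\beta_3+d-2}}\quad\text{for }d\ge3,\qquad
\eps_*^2=\frac{\log T_n}{T_n}\quad\text{for }d=2 .
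\]
It is attained by $T_n^{-1}\int_0^{T_n}\K_{h^*}(x-X_t)\,dt$. We use this only as a benchmark.

\section{Discrete observations, synchronous framework}\label{s:sync}

\subsection{Construction of the estimator}

Our variance bound does not distinguish between the two frameworks, so we define the estimator for a general scheme. The component $X^l$ is observed at deterministic instants $0=t_0^l<\dots<t_n^l\le T_n$. With $t_{n+1}^l=T_n$, let $\Delta_n=\max_{l,i}(t_{i+1}^l-t_i^l)$. Let $\varphi_l(t)$ be the last observation time of $X^l$ in $[0,t]$. It is non-decreasing in $t$, and
\begin{equation}\label{eq:phi}
t-\Delta_n\le\varphi_l(t)\le t .
\end{equation}
The estimator of \cite{AG} is
\[
\hat\pi_{h,n}(x)=\frac1{T_n}\int_0^{T_n}Z_t\,dt,\qquad Z_t=\K_h(x-Y_t),\qquad
Y_t=\big(X^1_{\varphi_1(t)},\dots,X^d_{\varphi_d(t)}\big).
\]
On the uniform synchronous grid $t_i^l=i\Delta_n$, $T_n=n\Delta_n$, it equals $\frac1n\sum_{i=0}^{n-1}\K_h(x-X_{i\Delta_n})$. We write its maximal risk as
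\[
\mathcal R_n(\eps)=\sup_{(a,b)\in\Sigma}\ \sup_{x\in\R^d}\E\big[|\hat\pi_{h(\eps),n}(x)-\pi(x)|^2\big].
\]

\subsection{Main results, synchronous framework}

\begin{proposition}\label{p:var}
Let $d\ge2$, $0<\eps\le1$ and $h=h(\eps)$. For every sampling scheme, synchronous or not,
\[
\Var(\hat\pi_{h,n}(x))\le\frac c{T_n}\Big(\frac{\log^\chi(e/\eps)}{h_3\cdots h_d}+\frac{\Delta_n}{h_1\cdots h_d}\Big).
\]
\end{proposition}

The two regimes are separated by the threshold
\begin{equation}\label{eq:threshold}
\Delta_n^*:=h_1^*h_2^*\log^\chi T_n=T_n\,\eps_*^{2+\nu}.
\end{equation}

\begin{theorem}[Continuous regime]\label{t:cont}
Let $d\ge2$. If the sampling is synchronous and $\Delta_n\lesssim\Delta_n^*$, then
\[
\mathcal R_n(\eps_*)\le c\,\eps_*^2 .
\]
\end{theorem}

\begin{theorem}[Intermediate regime]\label{t:inter}
Let $d\ge2$ and $\tilde\eps=(\Delta_n/T_n)^{1/(2+\nu)}$. If the sampling is synchronous and $\Delta_n\ge\Delta_n^*$, then
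\[
\mathcal R_n(\tilde\eps)\le c\,\tilde\eps^{\,2}=c\Big(\frac{\Delta_n}{T_n}\Big)^{\frac{2\bar\beta}{2\bar\beta+d}} .
\]
\end{theorem}

On a uniform grid $\Delta_n/T_n=1/n$. Since moreover $\sum_j|\log h_j^*|\le c\log T_n$, these statements contain Theorems 1 and 2 of \cite{AG} when $d\ge3$, and Theorem 3 of \cite{AG} when $d=2$. They do not require the grid to be uniform, nor the condition $\Delta_n>n^{-k}$ imposed there.

\section{Main results, asynchronous framework}\label{s:async}

The variance is already covered by Proposition \ref{p:var}, so only the bias remains. Following \cite{AG}, we measure asynchronicity by
\[
\Delta_n'=\sup_{t\le T_n}\max_{i,j}|\varphi_i(t)-\varphi_j(t)| .
\]

\begin{proposition}\label{p:bias}
For every sampling scheme and every $h\in(0,1]^d$,
\[
\big|\E[\hat\pi_{h,n}(x)]-\pi(x)\big|\le c\sum_{l=1}^dh_l^{\beta_l}+c\sqrt{\Delta_n'} .
\]
\end{proposition}

\begin{theorem}\label{t:async}
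Let $d\ge2$. For every sampling scheme and every $0<\eps\le1$,
\begin{equation}\label{eq:risk}
\mathcal R_n(\eps)\le c\Big(\eps^2+\frac{\log^\chi(e/\eps)}{T_n\,\eps^{\nu_3}}+\frac{\Delta_n}{T_n\,\eps^{\nu}}+\Delta_n'\Big).
\end{equation}
In particular, Theorem \ref{t:cont} holds for asynchronous data when $\Delta_n'\lesssim\eps_*^2$, and Theorem \ref{t:inter} holds for asynchronous data when $\Delta_n'\lesssim\tilde\eps^{\,2}$.
\end{theorem}

Two particular values of $\eps$ give Theorems 4 and 5 of \cite{AG}.

\begin{corollary}\label{c:async}
Let $d\ge3$.
\begin{itemize}
\item[(i)] Let $\eps=(\log T_n/T_n)^{\frac{\bar\beta_3}{2\bar\beta_3+d-2}}$. If $\Delta_n\le\eps^{\frac1{\beta_1}+\frac1{\beta_2}}$ and $\Delta_n'\le\eps^2$, then
\[
\mathcal R_n(\eps)\le c\Big(\frac{\log T_n}{T_n}\Big)^{\frac{2\bar\beta_3}{2\bar\beta_3+d-2}} .
\]
\item[(ii)] Let $\eps=n^{-\frac{\bar\beta}{2\bar\beta+d}}$. If $\Delta_n\ge n^{-\frac2{2\bar\beta+d}}$ and $\Delta_n'\le\eps^2$, then
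\[
\mathcal R_n(\eps)\le c\,\frac{n\Delta_n}{T_n}\;n^{-\frac{2\bar\beta}{2\bar\beta+d}} .
\]
\end{itemize}
\end{corollary}

Theorem \ref{t:async} goes further than \cite{AG} in three respects. It holds on all of $\Sigma$, and not only for $\mathcal C^3$ coefficients. It loses no logarithm when $\beta_2=\beta_3$. It also covers the steps $\Delta_n$ lying between the ranges in (i) and (ii), which were left open there.

Theorem 5 of \cite{AG} is printed without the factor $n\Delta_n/T_n$. That factor is present in the variance bound from which the theorem is deduced (Proposition 4 of \cite{AG}), and its boundedness is assumed in the discussion following that proposition. Some such assumption is necessary. Take $T_n=\log n$ and a synchronous grid whose first step is $1/\log n$, the other steps being equal. The hypotheses of (ii) then hold for large $n$. Let $\psi(y)=\sqrt{1+|y|^2}$, $a=I_d$ and $b_\theta=-\nabla\psi(\cdot-\theta e_1)$ for $0\le\theta\le1$, so that $\pi_\theta\propto e^{-2\psi(\cdot-\theta e_1)}$. For any $\beta$, these smooth models lie in one class $\Sigma$ with suitable constants, and $|\pi_\theta(-e_1)-\pi_0(-e_1)|\ge\theta/c$. By Girsanov's theorem, the Kullback divergence between the stationary laws on $[0,T_n]$ with parameters $0$ and $\theta$ is at most $2\theta+\theta^2T_n/2$, which is bounded for $\theta=T_n^{-1/2}$. Two hypotheses with bounded divergence cannot be tested with vanishing error (Theorem 2.2 of \cite{Tsy}). Hence every estimator of $\pi(-e_1)$ has maximal risk at least $1/(c\log n)$, and no polynomial rate in $n$ is possible.

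\section{Proof of the main results, synchronous framework}\label{s:proofsync}

\subsection{Proof of Proposition \ref{p:var}}

Let $B$ be the Brownian motion with transition density $\gamma_t$, started from the uniform law on $[0,1]^d$. Its coordinates are independent, and each $B_t^l$ is uniform modulo $1$.

\begin{lemma}\label{l:torus}
For all instants $r_1,\dots,r_m\ge0$ and all non-negative, measurable, $\Z^d$-periodic functions $f_1,\dots,f_m$,
\[
\E\prod_{j=1}^mf_j(X_{r_j})\le c^m\,\E\prod_{j=1}^mf_j(B_{r_j}).
\]
\end{lemma}

\begin{proof}
For a periodic $f\ge0$ write $Q_tf=\gamma_t*f$, $Q_0f=f$ and $\bar f=\int_{[0,1]^d}f$. We claim that
\begin{equation}\label{eq:dom}
P_tf\le c\,Q_tf\quad\text{for all }t\ge0,\qquad\qquad \mu(f)\le c\bar f .
\end{equation}
For $t\le1$ the first inequality follows from \eqref{eq:gauss}. The function $\sum_{k\in\Z^d}\gamma_1(\cdot+k)$ is positive, continuous and periodic, so $c^{-1}\bar f\le Q_1f\le c\bar f$, and therefore $P_1f\le c\bar f$. For $t>1$ this gives $P_tf=P_{t-1}P_1f\le c\bar f$ and $Q_tf=Q_{t-1}Q_1f\ge c^{-1}\bar f$. It also gives $\mu(f)=\mu(P_1f)\le c\bar f$. The claim follows.

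We may assume $r_1\le\dots\le r_m$. By the Markov property, the expectation on the left is
\[
\mu\big(f_1P_{r_2-r_1}(f_2\cdots P_{r_m-r_{m-1}}f_m)\big).
\]
Since $Q_t$ preserves periodicity, we conclude by applying \eqref{eq:dom} $m$ times, starting from the innermost operator.
\end{proof}

\begin{proof}[Proof of the proposition]
We first prove \eqref{eq:cov}. Let $f_l(v)=h_l^{-1}\mathbf 1\{\operatorname{dist}(v-x_l,\Z)\le h_l\}$ for $v\in\R$. This function is periodic, and
\[
|K_{h_l}(x_l-\cdot)|\le\|K\|_\infty f_l,\qquad f_l\le\frac1{h_l},\qquad\int_0^1f_l\le2 .
\]
Modulo $1$, the transition density of $B^l$ over a time $\tau>0$ is at most $1+c\tau^{-1/2}$. Indeed, the sum of a unimodal density over a translate of $\Z$ is at most its integral plus its maximum. Hence, for $r,\tau\ge0$,
\[
\E f_l(B_r^l)\le2,\qquad \E\big[f_l(B_r^l)f_l(B_{r+\tau}^l)\big]\le\frac c{h_l\vee\sqrt{1\wedge\tau}} .
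\]
Lemma \ref{l:torus} and the independence of the coordinates of $B$ now give, for $s\le t$,
\begin{equation}\label{eq:moments}
\E|Z_t|\le c,\qquad
\E|Z_sZ_t|\le c\prod_{l=1}^d\frac1{h_l\vee\sqrt{1\wedge(\varphi_l(t)-\varphi_l(s))}} .
\end{equation}
The last product is at least $1$, so \eqref{eq:cov} follows.

Next we integrate. Put $H=h_1\cdots h_d$. If $t-s\le\Delta_n$, then \eqref{eq:cov} bounds the covariance by $c/H$. If $t-s=\Delta_n+u$ with $u>0$, then \eqref{eq:phi} gives $\varphi_l(s)\le s$ and $\varphi_l(t)\ge s+u$ for every $l$. All the lags in \eqref{eq:cov} are then at least $u$, and Lemma \ref{l:mix} also bounds the covariance by $cH^{-2}e^{-\rho u}$. Therefore
\begin{align*}
\Var(\hat\pi_{h,n}(x))&=\frac2{T_n^2}\iint_{0\le s\le t\le T_n}\Cov(Z_s,Z_t)\,ds\,dt\\
&\le\frac c{T_n}\Big(\frac{\Delta_n}H+\int_0^1\prod_{l=1}^d\frac1{h_l\vee\sqrt u}\,du+\int_1^\infty\Big(1\wedge\frac{e^{-\rho u}}{H^2}\Big)du\Big).
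\end{align*}
Call the first integral $J$. Since $h_1\le h_2$, we always have
\[
J\le\frac1{h_3\cdots h_d}\int_0^1\frac{du}{h_1^2\vee u}=\frac{1+2\log(1/h_1)}{h_3\cdots h_d}.
\]
If $\chi=0$, then $h_2=h_3$, and we have instead
\[
J\le\frac1{h_4\cdots h_d}\int_0^\infty\frac{du}{\sqrt u\,(h_3^2\vee u)}=\frac4{h_3\cdots h_d}.
\]
In both cases $J\le c\log^\chi(e/\eps)/(h_3\cdots h_d)$. The second integral is at most $\rho^{-1}(1+2\log(1/H))\le c\log(e/\eps)$. It satisfies the same bound as $J$, because $h_3\cdots h_d=\eps^{\nu_3}$ and $\nu_3>0$ when $\chi=0$.
\end{proof}

\subsection{Proof of Theorems \ref{t:cont} and \ref{t:inter}}\label{s:rates}

\begin{proof}
We recall the usual bound on the smoothing error. Let $S_l$ be convolution with $K_{h_l}$ in the $l$-th variable. Its norm on $L^\infty$ is at most $\|K\|_1$. Taylor's formula and the vanishing moments of $K$ give $\|S_l\pi-\pi\|_\infty\le ch_l^{\beta_l}$. Hence
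\begin{equation}\label{eq:smooth}
\|\K_h*\pi-\pi\|_\infty\le\sum_{l=1}^d\|S_1\cdots S_{l-1}(S_l\pi-\pi)\|_\infty\le c\sum_{l=1}^dh_l^{\beta_l},
\end{equation}
which is at most $c\eps$ for $h=h(\eps)$. For synchronous data $Y_t$ has density $\pi$, so \eqref{eq:smooth} bounds the bias. Together with Proposition \ref{p:var}, this proves \eqref{eq:risk} when $\Delta_n'=0$.

Now let $\eps_*\le\eps\le1$. Since $\eps_*\ge T_n^{-1/2}$, we have $\log(e/\eps)\le2\log T_n$. The second term of \eqref{eq:risk} is therefore at most $2\eps_*^{2+\nu_3}\eps^{-\nu_3}\le2\eps^2$, and
\begin{equation}\label{eq:risk2}
\mathcal R_n(\eps)\le c\,\eps^2\Big(1+\frac{\Delta_n}{T_n\,\eps^{2+\nu}}\Big)+c\,\Delta_n' ,\qquad \eps_*\le\eps\le1 .
\end{equation}
For $\eps=\eps_*$ the fraction equals $\Delta_n/\Delta_n^*$ by \eqref{eq:threshold}, which proves Theorem \ref{t:cont}. If $\Delta_n\ge\Delta_n^*$, then \eqref{eq:threshold} gives $\eps_*\le\tilde\eps\le1$. For $\eps=\tilde\eps$ the fraction equals $1$, which proves Theorem \ref{t:inter}.
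\end{proof}

\section{Proof of the main results, asynchronous framework}\label{s:proofasync}

\subsection{Proof of Proposition \ref{p:bias}}

Let $g_t^y$ be the density of $\mathcal N(0,t\tilde a(y))$. By A1, $g_t^y\le c\gamma_t$. We use two lemmas, both proved in the appendix. The second is immediate when $\beta_1\ge1$, since $\pi$ is then Lipschitz.

\begin{lemma}\label{l:freeze}
For $0<t\le1$ and $u,v,y\in\R^d$,
\[
|p_t(u,v)-g_t^y(v-u)|\le c\big(\sqrt t+|v-y|\big)\gamma_t(v-u).
\]
\end{lemma}

\begin{lemma}\label{l:zyg}
For all $y,\xi\in\R^d$, we have $|\pi(y+\xi)+\pi(y-\xi)-2\pi(y)|\le c|\xi|$.
\end{lemma}

\begin{proof}[Proof of the proposition]
If $\Delta_n'>1$, the first bound in \eqref{eq:moments} suffices, so assume $\Delta_n'\le1$. Fix $t$. We show that $Y_t$ has a density $q$ with
\begin{equation}\label{eq:q}
\|q-\pi\|_\infty\le c\sqrt{\Delta_n'} .
\end{equation}
Since $\E Z_t=\K_h*q(x)$ and $\|\K_h\|_1=\|K\|_1^d$, the proposition then follows from \eqref{eq:smooth} by averaging over $t$.

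Let $w_0<\dots<w_m$ be the distinct values among $\varphi_1(t),\dots,\varphi_d(t)$, so that $m<d$. If $m=0$ then $q=\pi$. Otherwise put $s_j=w_j-w_{j-1}\le\Delta_n'$. In terms of the increments $z_j=X_{w_j}-X_{w_{j-1}}$, $1\le j\le m$, we have
\[
Y_t=X_{w_0}+\xi(z),\qquad\text{where}\quad \xi(z)^l=\sum_{j\ge1:\ w_j\le\varphi_l(t)}z_j^l .
\]
The linear map from $(X_{w_0},\dots,X_{w_m})$ to $(Y_t,z_1,\dots,z_m)$ has Jacobian $1$. Hence
\[
q(y)=\int_{\R^{md}}\pi(y-\xi(z))\prod_{j=1}^mp_{s_j}(v_{j-1},v_j)\,dz,\qquad v_j=y-\xi(z)+z_1+\dots+z_j .
\]
Write $\|z\|=\sum_j|z_j|$ and $\Gamma(z)=\prod_j\gamma_{s_j}(z_j)$. Up to sign, the $l$-th coordinate of $v_j-y$ is a sum of some of the $z_i^l$, so $|v_j-y|\le\|z\|$ for $0\le j\le m$. Also $\int\|z\|\,\Gamma(z)\,dz\le c\sqrt{\Delta_n'}$.

Replace the factors $p_{s_j}(v_{j-1},v_j)$ by $g_{s_j}^y(z_j)$, one after the other. Both are at most $c\gamma_{s_j}(z_j)$, and Lemma \ref{l:freeze} bounds their difference. With $G(z)=\prod_jg_{s_j}^y(z_j)$ we get
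\[
\Big|q(y)-\int\pi(y-\xi(z))\,G(z)\,dz\Big|\le c\int\big(\sqrt{\Delta_n'}+\|z\|\big)\Gamma(z)\,dz\le c\sqrt{\Delta_n'} .
\]
Now $G$ is an even probability density and $\xi$ is linear, so
\[
\int\pi(y-\xi(z))\,G(z)\,dz-\pi(y)=\frac12\int\big[\pi(y+\xi(z))+\pi(y-\xi(z))-2\pi(y)\big]G(z)\,dz .
\]
By Lemma \ref{l:zyg}, this is at most $c\int\|z\|\,\Gamma(z)\,dz\le c\sqrt{\Delta_n'}$ in absolute value. This proves \eqref{eq:q}.
\end{proof}

\subsection{Proof of Theorem \ref{t:async}}

\begin{proof}
Adding the variance from Proposition \ref{p:var} to the squared bias from Proposition \ref{p:bias} gives \eqref{eq:risk}. The passage from \eqref{eq:risk} to \eqref{eq:risk2} in Section \ref{s:rates} did not use synchronicity. The last assertion follows, as it did there, by taking $\eps=\eps_*$ or $\eps=\tilde\eps$ in \eqref{eq:risk2}.
\end{proof}

\subsection{Proof of Corollary \ref{c:async}}

\begin{proof}
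Put $\omega=1/\beta_1+1/\beta_2=\nu-\nu_3$.

(i) Here $\eps_*\le\eps\le1$ and $T_n\eps^{2+\nu}=\eps^\omega\log T_n\ge\Delta_n$, so \eqref{eq:risk2} gives the result.

(ii) The hypothesis on the step reads $\Delta_n\ge\eps^{2/\bar\beta}$. Since the exponents are ordered, $\omega\ge2/\bar\beta$, with strict inequality if $\beta_2<\beta_3$. Hence $\eps^\omega\log^\chi(e/\eps)\le c\Delta_n$, and the second term of \eqref{eq:risk} is at most $c$ times the third. The third equals $\eps^2n\Delta_n/T_n$. The first and fourth are at most $\eps^2$, and $n\Delta_n/T_n\ge1/2$ because $T_n\le(n+1)\Delta_n$.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{l:mix}}

We use Harris' theorem in the form of Theorems 1.2, 1.3 and 3.2 of \cite{HM}. Let $P$ be a Markov kernel and $V\ge0$ a function with $PV\le\theta V+\Lambda$, where $0<\theta<1$ and $\Lambda>0$. Suppose that $P(y,\cdot)\ge\alpha\,\mathfrak m$ whenever $V(y)\le R$, for some probability $\mathfrak m$, some $\alpha\in(0,1)$ and some $R>2\Lambda/(1-\theta)$. Then $P$ has a unique invariant law $\mu$, $\mu(V)$ is finite, and
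\begin{equation}\label{eq:harris}
|P^kf(y)-\mu(f)|\le Ce^{-\rho k}\big(1+V(y)+\mu(V)\big)\|f\|_\infty ,\qquad k\ge0,
\end{equation}
where $C,\rho>0$ depend only on $\theta,\Lambda,\alpha,R$.

\begin{proof}
Take $P=P_1$ and $V=e^{\eta\psi}$, where $\psi(y)=\sqrt{1+|y|^2}$ and $\eta=\tilde C/a_0^2$. Since $\nabla\psi=y/\psi$ and $\nabla^2\psi\le I_d/\psi$,
\[
\frac{LV}{V}(y)\le\eta\Big(\frac{\langle y,b(y)\rangle}{\psi(y)}+\frac{\tilde C}2+\frac{d\,a_0^2}{2\psi(y)}\Big).
\]
By A2, the right-hand side is at most $-\kappa:=-\eta\tilde C/4$ outside a ball whose radius depends only on the constants. Thus $LV\le-\kappa V+c$ everywhere. It\^o's formula for $e^{\kappa t}V(X_t)$, with localization and Fatou's lemma, gives $P_1V\le e^{-\kappa}V+c$. The sets $\{V\le R\}$ are bounded, so the lower bound in \eqref{eq:gauss} gives the minorization for every $R$, with $\mathfrak m$ uniform on $[0,1]^d$.

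Harris' theorem therefore applies with uniform constants. Integrating $P_1V\le e^{-\kappa}V+c$ against $\mu$ gives $\mu(V)\le c$. Each $\mu P_t$ is invariant for $P_1$, so it equals $\mu$. Finally, let $k$ be the integer part of $u$ and $f(y)=\E[U'\mid X_{s+k}=y]$. By the Markov property and \eqref{eq:harris},
\[
|\Cov(U,U')|=\big|\E\big[U\,(P_kf(X_s)-\mu(f))\big]\big|\le c\,e^{-\rho u}\|U\|_\infty\|U'\|_\infty . \qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{l:freeze}}

This is the first step of the classical parametrix method \cite{Fri}.

\begin{proof}
Let $g_t$ be the density of $\mathcal N(0,tA)$, where $a_{\min}^2I_d\le A\le a_0^2I_d$. Since $\lambda\ge2a_0^2$, direct differentiation gives
\begin{equation}\label{eq:deriv}
\Big(1+\frac{|z|}{\sqrt t}\Big)|\nabla^kg_t(z)|\le c\,t^{-k/2}\gamma_t(z),\qquad k=0,1,2,\quad t>0 .
\end{equation}
The derivative of $g_t$ with respect to $A$ in a symmetric direction $A'$ is $\frac t2\tr(A'\nabla^2g_t)$. Moving along the segment from $\tilde a(y)$ to $\tilde a(v)$, we get $|g_t^v-g_t^y|\le c|v-y|\gamma_t$. So it is enough to treat $y=v$.

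For $\eta>0$ and $0\le s\le t$, let $F(s,z)=g^v_{t+\eta-s}(z-v)$. Then
\[
(\partial_s+L)F(s,z)=\tfrac12\tr\big((\tilde a(z)-\tilde a(v))\nabla^2F(s,z)\big)+\langle b(z),\nabla F(s,z)\rangle .
\]
By A1 and \eqref{eq:deriv}, this is at most $c(t-s)^{-1/2}\gamma_{t+\eta-s}(z-v)$ in absolute value. Apply It\^o's formula to $F(s,X_s)$ with $X_0=u$. Using \eqref{eq:gauss} and $\gamma_s*\gamma_{t+\eta-s}=\gamma_{t+\eta}$, we obtain
\[
\Big|\int p_t(u,z)\,g_\eta^v(z-v)\,dz-g_{t+\eta}^v(v-u)\Big|\le c\,\gamma_{t+\eta}(v-u)\int_0^t\frac{ds}{\sqrt{t-s}}\le c\sqrt t\,\gamma_{t+\eta}(v-u).
\]
Since $p_t(u,\cdot)$ is bounded and continuous, the result follows by letting $\eta\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{l:zyg}}

We use the dyadic argument of Zygmund \cite{Zyg}. Deducing the regularity of a density from its approximation by smoother ones is also a known technique; see e.g.\ \cite{BC}.

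\begin{proof}
As $\pi$ is bounded, we may assume $0<|\xi|\le1$. Write
\[
g_t=g_t^y,\qquad R_t=\pi-g_t*\pi,\qquad Df=f(y+\xi)+f(y-\xi)-2f(y).
\]
By invariance and continuity, $\pi(v)=\int\pi(u)p_t(u,v)\,du$ for every $v$. Lemma \ref{l:freeze} therefore gives
\[
|R_t(v)|\le c\big(\sqrt t+|v-y|\big),\qquad 0<t\le1 .
\]
If $|\xi|^2\le t\le1$ and $|v-y|\le|\xi|$, then by \eqref{eq:deriv}
\[
|\nabla^2(g_t*R_t)(v)|\le\frac ct\int\gamma_t(z)\big(\sqrt t+|z|\big)dz\le\frac c{\sqrt t},
\]
and so $|D(g_t*R_t)|\le c|\xi|^2/\sqrt t$.

Let $\tau_k=2^k|\xi|^2$, and let $N$ be the first index with $\tau_N>1$. Since $g_t*R_t=g_t*\pi-g_{2t}*\pi$, we have
\[
\pi=R_{\tau_0}+\sum_{k=0}^{N-1}g_{\tau_k}*R_{\tau_k}+g_{\tau_N}*\pi .
\]
By \eqref{eq:deriv}, the Hessian of the last term is bounded by $c$. Consequently
\[
|D\pi|\le c|\xi|+c|\xi|\sum_{k\ge0}2^{-k/2}+c|\xi|^2\le c|\xi| . \qedhere
\]
\end{proof}

\end{document}
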